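# Equitable Federated Learning without Clustering: Optimal Rates from Noisy Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Equitable federated learning gives every cluster of clients the same weight, although the server does not know the clusters. Upadhyay and Hashemi estimate them from activation vectors and prove an $\mathcal O(1/\sqrt K)$ rate over $K$ rounds, provided that each round contains all $C$ clusters and recovers them without error. We remove both requirements and improve the rate. Each client sends two noisy activation vectors, and the aggregation weights are sums of principal minors of the resulting similarity matrix. Up to a common scale, these weights are exactly unbiased, even when the noise makes clustering impossible. With variance reduction they give an $\mathcal O(K^{-2/3})$ rate for every cohort size $r\ge C$, without bounded heterogeneity or client state. For fixed $C$ and large $r$ and $K$, the rate at activation noise level $\theta$ is $(\theta^2/(rK))^{2/3}$, and we prove a matching lower bound. With $r<C$, or with one activation vector per client, every method has an error floor in the worst case.

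## 1 Introduction

Clients in Federated Learning (FL) often form groups of very different sizes, and ordinary averaging [2] favors the large groups. Upadhyay and Hashemi [1] therefore minimize the average of the cluster losses. Their method, Equitable-FL, clusters the sampled clients by their activation vectors and gives each cluster total weight $1/C$. Their main theorem bounds the expected squared gradient norm by $\mathcal O(1/\sqrt K)$ for smooth non-negative losses.

That theorem treats the clustering step as an oracle. Its proof identifies the estimated clusters with the true ones and assumes that no cluster is ever missing from a round. Neither condition is automatic. In the CIFAR-100 setup of [1], four clients are drawn from clusters of sizes 2, 3 and 5, so exactly half of all cohorts miss a cluster. Activations computed on random batches can also be misclustered. Both failures can bias the update, and further rounds do not remove such a bias.

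We show that the equitable objective can be optimized without assigning any client to a cluster. The paper makes the following contributions.

- **Unbiased weights.** We construct weights from two noisy activation vectors per client. They need no separation relative to the noise, no coverage of the clusters, no cluster sizes, and no matching of clusters between rounds.
- **A faster rate.** Our algorithm, Det-EFL, converges at rate $\mathcal O(K^{-2/3})$, both in the setting of [1] and with noisy activations (Theorem 1). The new weights also extend the $\mathcal O(1/\sqrt K)$ guarantee for the original local updates to noisy activations (Theorem 2).
- **Optimality.** For fixed $C$, large cohorts and long horizons, the dependence on $K$, $r$ and the activation noise is optimal among all randomized first-order methods (Theorem 3).
- **Exact thresholds.** Our two requirements, $r\ge C$ and two activation vectors, are both necessary (Theorem 4).

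## 2 Related Work

**Non-convex Federated Optimization.** Das et al. [4] and Khaled and Richtárik [5] control gradient dissimilarity through lower-bounded losses, as do [1] and this paper. Wang et al. [6] recently used this approach to obtain a linear speedup for FedAvg with partial participation. Recursive variance reduction [7, 8] gives the exponent $2/3$ in the federated methods of Patel et al. [9] and Cheng et al. [10]. Those analyses assume that the weight of each client in the objective is known. The table compares leading rates.

| Result | Information about client weights | Other requirements | Rate |
|---|---|---|---|
| [1] | exact clusters | all clusters in every round | $K^{-1/2}$ |
| [6] | known | none | $(rK)^{-1/2}$ |
| [9] | known | bounded heterogeneity | $(rK)^{-2/3}$ |
| [10] | known | client state, extra term $\sqrt n/(rK)$ | $(rK)^{-2/3}$ |
| Theorem 1 | noisy activations | $r\ge C$ | $K^{-2/3}$ |
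| Theorems 1, 3 | noisy activations | fixed $C$, large $r$ and $K$ | $\Theta\big((\theta^2/(rK))^{2/3}\big)$ |

**Determinants and Latent Clusters.** Zhang, Kjellström and Mandt [11] observed that determinantal sampling generalizes balanced stratified sampling, and determinants have since been used to schedule clients [12]. These works choose whom to sample, whereas our cohort is uniform and our similarity matrix is noisy. Our weights draw on two further ideas. Dereziński and Mahoney [13] remove inversion bias by averaging with determinant weights, and Kong [14] estimates determinants without bias from independent samples. Theorem 4 is related to the identifiability thresholds for grouped samples in [15].

**Lower Bounds.** Our hard losses use the chain and soft projection of Carmon et al. [16], noise gating as in Arjevani et al. [17], and the weakly biased signs of Peng, Tang and Jia [18]. We add a way to hide the signal in the latent clusters, which produces the factor $\theta^2$.

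## 3 Background and Preliminaries

### 3.1 Federated Learning Setup

There are $n$ clients with losses $f_i(w)=\mathbb E_{x\sim\mathcal D_i}[\ell(x,w)]$, $w\in\mathbb R^d$. They are partitioned into unknown clusters $\gamma_1,\dots,\gamma_C$, and $q(i)$ is the cluster of client $i$. As in [1], $C$ is known and the objective is

$$
f(w)=\sum_{i=1}^n\alpha_if_i(w),\qquad \alpha_i=\frac1{C|\gamma_{q(i)}|}.
$$

We measure imbalance by $\kappa=\sum_q n/|\gamma_q|\ge C^2$, with equality for clusters of equal size.

In round $k$ the server broadcasts a model to a cohort $\mathcal S_k$ of $r$ clients. They compute unbiased gradients $\widetilde\nabla f_i(w;\mathcal B)$ on independent batches $\mathcal B$. Equitable-FL runs $E$ FedProx steps [3] from $w_{k,0}^i=w_k$:

$$
w^i_{k,\tau+1}=w^i_{k,\tau}-\eta\big(\widetilde\nabla f_i(w^i_{k,\tau};\mathcal B^i_{k,\tau})+\mu(w^i_{k,\tau}-w_k)\big).\tag{1}
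$$

If its clustering is exact, it then averages the local models with weights

$$
p_k^i=\frac1{C\,m_{k,q(i)}},\qquad m_{k,q}=|\mathcal S_k\cap\gamma_q|.\tag{2}
$$

Weights are always zero outside the cohort. We write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$, and $\operatorname{Proj}_R$ for projection onto the ball of radius $R$ about the origin.

## 4 Equitable Weighting without Clustering

### 4.1 Problem Statement and Motivation

We need weights whose expectation is proportional to $\alpha_i$. Formula (2) is a nonlinear function of the activations, so noise biases it. A determinant is linear in each row and column, so independent noise cancels in expectation. Moreover, the Gram determinant of $C$ mean activations vanishes whenever two of the clients share a cluster. Summing minors therefore counts, in expectation, the ways to pick one client from each cluster. Client $i$ appears in a fraction $1/|\gamma_{q(i)}|$ of these choices, which is the proportion we want.

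### 4.2 Framework: Det-EFL

**Definition 1 (Determinantal weights).** Each $i\in\mathcal S_k$ evaluates the broadcast model on two fresh batches and sends the activation vectors $a_k^i$ and $\tilde a_k^i$. Let $S_{ij}=\langle a_k^i,\tilde a_k^j\rangle$, and let $S_U$ be the principal submatrix indexed by $U$. Set

$$
p_k^i=\frac1C\sum_{U\subseteq\mathcal S_k:\ |U|=C,\ i\in U}\det S_U.\tag{3}
$$

These weights can be negative and need not sum to one. Algorithm 1 normalizes them over a block of rounds and uses the result in a SARAH/SPIDER recursion [7, 8]. Its closest-pair rule is a median trick in the style of [19].

> **Algorithm 1: Det-EFL**
>
> **Input:** $w_0$, smoothness constant $L$, a bound $F\ge f(w_0)$, and integers $T,Q,B_0,B_1$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. If $Q$ divides $t$, let $X_i$ be the mean of $E$ stochastic gradients of $f_i$ at $w_t$. Call *Block*$(w_t,X,B_0)$ three times, and let $\widehat X$ be a member of the closest pair of results. Set $v_t=\operatorname{Proj}_{R_t}(\widehat X)$, where $R_t=\sqrt{2LF}+L\|w_t-w_0\|$.
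> 2. Otherwise, let $X_i=\widetilde\nabla f_i(w_t;\mathcal B)-\widetilde\nabla f_i(w_{t-1};\mathcal B)$ and $\widehat X=$ *Block*$(w_t,X,B_1)$. Set $v_t=v_{t-1}+\operatorname{Proj}_{2L\|w_t-w_{t-1}\|}(\widehat X)$.
> 3. Set $w_{t+1}=w_t-v_t/(2L)$.
>
> **Output:** $\widehat w$ uniform on $w_0,\dots,w_{T-1}$, or $w_0$ if $T=0$.
>
> **Function** *Block*$(w,X,B)$: Run $B$ rounds. In each round $k$, every sampled client sends a fresh copy $X_k^i$ of $X_i$ and its activation vectors at $w$. Return $\sum_{k,i}p_k^iX_k^i\big/\sum_{k,i}p_k^i$, or $0$ if the denominator vanishes.

**Remark 1.** The sum of all principal minors of order $C$ is, up to sign, a coefficient of the characteristic polynomial. The sum in (3) is the difference between this quantity for $S$ and for $S$ with client $i$ deleted, so it is computable in polynomial time.

**Remark 2.** For noise-free activations, (3) equals (2) times a common factor, which vanishes when a cluster is missing. Clients keep no state and evaluate at most $\max(E,2)$ batch gradients per round.

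### 4.3 Convergence Analysis

The first three assumptions are those of [1].

**Assumption 1 (Smoothness).** For every $x$, the gradient of $\ell(x,\cdot)$ is $L$-Lipschitz.

**Assumption 2 (Non-negativity).** Every $f_i$ is non-negative.

Together they give $\|\nabla f_i\|^2\le2Lf_i$, and hence

$$
\sum_i\alpha_i\|\nabla f_i(w)\|^2\le2Lf(w).\tag{4}
$$

**Assumption 3 (Bounded variance).** $\operatorname{Var}\widetilde\nabla f_i(w;\mathcal B)\le\sigma^2$ for all $i$ and $w$.

We need only one of the next two assumptions. Both are understood conditionally on the past.

**Assumption 4 (Exact clusters and coverage).** All $m_{k,q}\ge1$. Given these counts, the sets $\mathcal S_k\cap\gamma_q$ are independent uniform subsets of their clusters. The server knows this partition of $\mathcal S_k$.

This spells out the setting of [1]. Under it we use the weights (2) and put

$$
\rho=1,\qquad V=\frac1C\sup_{k,q}\mathbb E[1/m_{k,q}]\le\frac1C,\tag{5}
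$$

where the supremum also ranges over the past.

**Assumption 5 (Noisy activations).** The cohort is a uniform subset of size $r\ge C$. All activation vectors of a round are mutually independent, and independent of the cohort and of the gradient batches. In round $k$ at model $w$, both vectors of client $i$ have mean $c_{q(i)}(k,w)$. The Gram matrix $G(k,w)$ of these $C$ centroids is nonsingular, and for all $i,k,k',w$,

$$
\mathbb E\|a_k^i\|^2,\ \mathbb E\|\tilde a_k^i\|^2\le\theta\,\lambda_{\min}(G(k,w)),\qquad \det G(k,w)\le\rho\det G(k',w).
$$

The noise level $\theta\ge1$ can be arbitrarily large, and the noise law may differ between clients. The centroids are unknown. If they depend on the round only through the model, then $\rho=1$. An exact clustering oracle is the case of one-hot activations, for which $\theta=\rho=1$. The dependence on $k$ allows its labels to change between rounds, as they do in [1].

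Under Assumption 5 we use the weights (3) and put

$$
V=2\sum_{j=1}^C\frac{j+1}{(j!)^3}\Big(\frac{\theta^2\kappa^2}{r-C+1}\Big)^j.\tag{6}
$$

In particular, $V\le10\,\theta^2\kappa^2/r$ when $r\ge2\theta^2\kappa^2$. All proofs are in Appendix A.

**Theorem 1 (Smooth non-convex case of Det-EFL).** *Suppose that Assumptions 1–3 hold, together with Assumption 4 or Assumption 5. Let $F>0$ satisfy $F\ge f(w_0)$, and put $\bar\sigma^2=LF+\sigma^2/E$, $s=\bar\sigma^2/(LF)$ and $W=1000\rho V$. For $K\ge1$ choose*

$$
T_*=\min\Big\{\frac K{12},\Big(\frac K{15W\sqrt s}\Big)^{2/3},\frac K{9Ws}\Big\},
$$

*and $T=\lfloor T_*\rfloor$, $Q=\lceil\sqrt{Ts}\,\rceil$, $B_0=\lceil WTs\rceil$, $B_1=\lceil WQ\rceil$. Then Det-EFL uses at most $K$ rounds and, for an absolute constant $c$,*

$$
\mathbb E\|\nabla f(\widehat w)\|^2\le\frac{12LF}{T_*}\le c\left[\Big(\frac{\rho V\,LF\,\bar\sigma}{K}\Big)^{2/3}+\frac{\rho V\bar\sigma^2}{K}+\frac{LF}{K}\right].
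$$

Under Assumption 4 this improves the rate of [1] from $K^{-1/2}$ to $K^{-2/3}$. Under Assumption 5, noise and missing clusters change only the constants and cause no error floor. The bound does not grow with $n$ at fixed cluster proportions. Any upper bound on $\rho V$ may be used in its place.

The local updates of [1] can be kept if the scale of the weights is roughly known. Write $Z(k,w)=\mathbb E\sum_ip_k^i$ for this scale.

**Theorem 2 (Proximal local updates).** *Under the assumptions of Theorem 1, suppose that $Z(k,w)\in[\bar Z/\bar\rho,\bar Z]$ for all $k,w$. Run (1) with*

$$
\eta=\frac{\min\{K^{-1/3},(VK)^{-1/2}\}}{4LE},\qquad 0\le\eta\mu E\le\frac12,
$$

*and set $w_{k+1}=w_k+\bar Z^{-1}\sum_ip_k^i(w_{k,E}^i-w_k)$. Then*

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(w_k)\|^2\le16\bar\rho\Big(2Lf(w_0)+\frac{\sigma^2}E\Big)\max\Big\{\sqrt{\frac VK},\frac1{K^{2/3}}\Big\}.
$$

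Under Assumption 4 with $\bar Z=\bar\rho=1$, this method is Equitable-FL itself. The bound then drops the condition $\mu<1$ of [1] and has a speedup like the one proved for FedAvg in [6].

## 5 Lower Bounds

A *method* is any randomized procedure of the following kind. In each round it sees the identities and activation vectors of the cohort. It makes at most $M$ adaptive queries $(i,w)$ with $i\in\mathcal S_k$ and receives $f_i(w)$ and $\nabla f_i(w)$ exactly. It may remember everything, and it outputs $\widehat w$ after round $K$. The hard instances may have large $n$ and $d$, as Theorem 1 permits.

**Theorem 3 (Cost of activation noise).** *Fix $r\ge C\ge2$, $\theta\ge1$ and $M\ge1$. There is $K_0$ such that the following holds for all $K\ge K_0$, all $L,F>0$ and every method. Some instance satisfies Assumptions 1–3 and 5 with $\sigma=0$, $\rho=1$, $\kappa\le2C^2$ and $f(w_0)\le F$, and has*

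$$
\mathbb E\|\nabla f(\widehat w)\|^2\ge c'LF\Big(\frac{\theta^2}{C^2rK}\Big)^{2/3},
$$

*where $c'>0$ is an absolute constant.*

Thus, for fixed $C$ with $\kappa\le2C^2$, $\rho=1$, $\sigma^2\le ELF$ and $r\ge8C^4\theta^2$, the minimax rate for large $K$ is

$$
\Theta\Big(LF\big(\theta^2/(rK)\big)^{2/3}\Big).
$$

In this regime, activation noise costs as much as shrinking the cohort by a factor of order $\theta^2$.

**Theorem 4 (Both requirements are necessary).** *For each $C\ge2$ there is $c_C>0$ with the following property. Modify Assumption 5 in either of two ways:*

*(a) $r<C$, with noise-free activations and $\theta=1$;*

*(b) $r$ is arbitrary and $\theta=4$, but the method sees only $a_k^i$.*

*Then, for all $K,M,L,F$ and every method, some instance with non-negative $L$-smooth quadratic losses, $\sigma=0$, $\rho=1$, $\kappa\le2C^2$ and $f(w_0)=F$ has $\mathbb E\|\nabla f(\widehat w)\|^2\ge c_CLF$.*

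Case (b) covers Equitable-FL with any clustering routine, so its oracle assumption cannot be removed by a better analysis alone.

**Remark 3.** The centroids in Theorem 4(b) are fixed. In Theorems 3 and 4(a), rounds differ only by an orthogonal change of coordinates. These two bounds therefore also hold with fixed centroids for methods that, like Equitable-FL, use activations only through inner products within a round.

## 6 Conclusion and Future Work

Two activation vectors per client and $C$ clients per round suffice to optimize the equitable objective at the optimal exponent, and neither number can be reduced. We have not determined the optimal dependence on $C$, and (6) is exponentially large in $C$ when $r$ is close to $C$. The lower bound does not address the regime $\sigma^2\gg ELF$. Assumption 5 also requires a common mean activation within each cluster. Relaxing that condition and testing the weights experimentally are natural next steps.

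## References

[1] A. Upadhyay, A. Hashemi. Equitable federated learning with activation clustering. arXiv:2410.19207, 2024.

[2] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] T. Li et al. Federated optimization in heterogeneous networks. MLSys, 2020.

[4] R. Das et al. Faster non-convex federated learning via global and local momentum. UAI, 2022.

[5] A. Khaled, P. Richtárik. Better theory for SGD in the nonconvex world. TMLR, 2023.

[6] Z. Wang, K. Huang, K. H. Johansson, S. Pu. On federated averaging with partial participation under the ABC variance condition. arXiv:2611.14239, 2026.

[7] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

[8] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

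[9] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.

[10] Z. Cheng, X. Huang, P. Wu, K. Yuan. Momentum benefits non-IID federated learning simply and provably. ICLR, 2024.

[11] C. Zhang, H. Kjellström, S. Mandt. Determinantal point processes for mini-batch diversification. UAI, 2017.

[12] W. Xu, B. Liang, G. Boudreau, H. Sokun. Adaptive determinantal client scheduling in federated learning. arXiv:2609.23843, 2026.

[13] M. Dereziński, M. W. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. NeurIPS, 2019.

[14] Y. Kong. Dominantly truthful multi-task peer prediction with a constant number of tasks. SODA, 2020.

[15] R. A. Vandermeulen, C. D. Scott. An operator theoretic approach to nonparametric mixture models. Annals of Statistics, 2019.

[16] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

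[17] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[18] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

[19] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

# Appendix

## A Theorems and Lemmas

We prove the theorems first. The lemmas they use are in A.5.

### A.1 Proof of Theorem 1

If $T=0$, then $T_*<1$ and the claim follows from $\|\nabla f(w_0)\|^2\le2LF$. Assume $T\ge1$. Since $\sqrt{Ts}\le Q\le2\sqrt{Ts}$, the number of rounds is at most

$$
3\lceil T/Q\rceil B_0+TB_1\le4T+5W\sqrt s\,T^{3/2}+3WsT\le K.
$$

Let $e_t=v_t-\nabla f(w_t)$. Smoothness gives

$$
4Lf(w_{t+1})\le4Lf(w_t)-\|\nabla f(w_t)\|^2-\tfrac12\|v_t\|^2+\|e_t\|^2.
$$

Put $A=4LF+\sum_{t<T}\mathbb E\|e_t\|^2$. The projections bound all iterates deterministically, so $A$ is finite. Summing and using $f\ge0$, we get

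$$
\sum_{t<T}\mathbb E\|\nabla f(w_t)\|^2\le A,\qquad\sum_{t<T}\mathbb E\|v_t\|^2\le2A,\qquad4L\,\mathbb Ef(w_t)\le A.\tag{7}
$$

*Steps with $Q\mid t$.* Here $\|\nabla f(w_t)\|\le R_t$. By (4), the quantity $\bar x$ in Lemma 2 is at most $2Lf(w_t)+\sigma^2/E$. By (7) and $A\ge4LF$, its expectation is at most $sA/2$. Also,

$$
\mathbb ER_t^2\le4LF+\frac T2\sum_{\tau<T}\mathbb E\|v_\tau\|^2\le2TA.
$$

Lemma 2(b) with $\nu_0=\rho V/B_0\le1/(1000Ts)$ gives

$$
\mathbb E\|e_t\|^2\le54\nu_0sA+384\nu_0^2TA\le0.055A/T.\tag{8}
$$

*Other steps.* Apply Lemma 2(a) with $R=L\|w_t-w_{t-1}\|=\|v_{t-1}\|/2$ and $\nu_1=\rho V/B_1\le1/(1000Q)$. Given the past, $e_t-e_{t-1}$ has mean of norm at most $14\nu_1\|v_{t-1}\|$ and variance at most $18\nu_1\|v_{t-1}\|^2$.

Let $t_0=Q\lfloor t/Q\rfloor$. Split $e_t$ into $e_{t_0}$, a martingale, and a sum of at most $Q$ conditional means. This gives

$$
\mathbb E\|e_t\|^2\le3\,\mathbb E\|e_{t_0}\|^2+3(18\nu_1+196\nu_1^2Q)\sum_{\tau=t_0}^{t-1}\mathbb E\|v_\tau\|^2.
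$$

Summing over all $t<T$ and using (7) and (8),

$$
A-4LF\le0.165A+6(18\nu_1Q+196\nu_1^2Q^2)A\le A/3.
$$

Hence $A\le6LF$, and $\mathbb E\|\nabla f(\widehat w)\|^2\le6LF/T\le12LF/T_*$. ∎

### A.2 Proof of Theorem 2

Let $h=\eta LE\le1/4$ and $A_k=2Lf(w_k)+\sigma^2/E$. Condition on the past, and define the local iterates for all $n$ clients. Put $\beta_i=\|\nabla f_i(w_k)\|+\sigma/\sqrt E$, so that $\sum_i\alpha_i\beta_i^2\le2A_k$ by (4). Unrolling (1) gives

$$
w^i_{k,\tau}-w_k=-\eta\sum_{t<\tau}(1-\eta\mu)^{\tau-1-t}\,\widetilde\nabla f_i(w^i_{k,t};\mathcal B^i_{k,t}),
$$

and all the powers of $1-\eta\mu$ lie in $[1/2,1]$.

Let $D_i=\max_{\tau\le E}(\mathbb E\|w^i_{k,\tau}-w_k\|^2)^{1/2}$. Split each stochastic gradient into $\nabla f_i(w_k)$, a drift term and martingale noise. Then $LD_i\le h\beta_i+hLD_i$, so $LD_i\le2h\beta_i$.

Write $w^i_{k,E}-w_k=-\eta E'X_i$, where $E'=\sum_{t<E}(1-\eta\mu)^t\in[E/2,E]$. The same splitting yields

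$$
\|\mathbb EX_i-\nabla f_i(w_k)\|\le2h\beta_i,\qquad(\mathbb E\|X_i\|^2)^{1/2}\le(\sqrt2+2h)\beta_i\le2\beta_i.
$$

Thus $\bar X=\sum_i\alpha_i\mathbb EX_i$ satisfies $\|\bar X-\nabla f(w_k)\|^2\le8h^2A_k$. By Lemma 1, the server step has mean $-\lambda\bar X$ and variance at most $8V\lambda^2A_k$, where

$$
\lambda=\eta E'Z(k,w_k)/\bar Z\in[h/(2L\bar\rho),\,h/L].
$$

Smoothness and $L\lambda\le1$ now give

$$
\mathbb Ef(w_{k+1})\le f(w_k)-\tfrac\lambda2\|\nabla f(w_k)\|^2+4\lambda h^2A_k+4LV\lambda^2A_k.
$$

Multiplying by $2L$,

$$
\mathbb EA_{k+1}\le(1+8h^3+8Vh^2)A_k-\frac h{2\bar\rho}\|\nabla f(w_k)\|^2.
$$

Since $8h^3+8Vh^2\le5/(8K)$ and $e^{5/8}<2$, unrolling gives $\sum_{k<K}\mathbb E\|\nabla f(w_k)\|^2\le4\bar\rho A_0/h$. ∎

### A.3 Proof of Theorem 3

**Independent clients.** The *type* of a client is its cluster together with its loss. Given a law on finitely many types, take populations whose type frequencies approach it as $n\to\infty$, and assign identities at random. With probability $1-\mathcal O((rK)^2/n)$, no client is sampled twice. The sampled types are then drawn without replacement, independently of the identities.

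Uniformly over methods, the run is therefore within total variation $o(1)$ of an *ideal run*, in which types are i.i.d. and identities carry no information. If the law is rational, the frequencies can be made exact for arbitrarily large $n$.

**Clusters and activations.** Give $\gamma_2$ mass $2/(C+1)$ and every other cluster mass $1/(C+1)$, so that $\kappa\le2C^2$. Client $i$ has *tag* $t_i=2$ in $\gamma_1$, $t_i=-1$ in $\gamma_2$, and $t_i=0$ elsewhere. Then $\sum_i\alpha_it_i=1/C$, while a uniform client of $\gamma_1\cup\gamma_2$ has

$$
\mathbb Et=0,\qquad\mathbb Et^2=\mathbb Et^3=2.\tag{9}
$$

Let $\mathbf e_q$ be the standard basis of $\mathbb R^C$. If $\theta<4$, both activation vectors equal $\mathbf e_{q(i)}$. If $\theta\ge4$, draw a hidden uniform sign $\varsigma_k$ independently for each round. A client of $\gamma_1\cup\gamma_2$ sends two independent copies of

$$
\mathbf e_1+\sqrt\theta\,\zeta\,\mathbf e_2,\qquad\zeta\in\{\pm1\},\quad\mathbb E\zeta=\varsigma_kt_i/\sqrt\theta.\tag{10}
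$$

Any other client sends $\sqrt2\,\mathbf e_{q(i)}$ twice. Here $G=\begin{pmatrix}5&-1\\-1&2\end{pmatrix}\oplus2I$, so $\lambda_{\min}(G)\ge3/2$. Squared norms are at most $1+\theta\le3\theta/2$. Thus Assumption 5 holds with $\rho=1$ for every fixed sign sequence.

**Losses.** Set

$$
T=\big\lceil(2^{17}C^2rK/\theta^2)^{1/3}\big\rceil,\quad D=\lceil64\log(T(MK+1))\rceil,\quad\delta=\frac CT,\quad N=\lceil2K/T\rceil.
$$

As $K\to\infty$, we have $T\asymp K^{1/3}$ and $D\asymp\log K$. In particular, we may assume $\delta\le1/2$.

Draw $u_1,\dots,u_T$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. For $w=(x_1,\dots,x_T)\in(\mathbb R^D)^T$, let $g_0=1$ and

$$
\psi(x)=\frac x{\sqrt{1+\|x\|^2}},\quad y_j=\langle u_j,\psi(x_j)\rangle,\quad g_j=\Gamma(y_j),\quad\chi_j=g_{j-1}\prod_{l=j}^T(1-g_l).
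$$

For $\xi=(\xi_1,\dots,\xi_T)$ with $\xi_j\in\{\pm D^{-1/2}\}^D$, define

$$
H(w)=\frac{\|w\|^2}4-\sum_{j=1}^Tg_{j-1}(1+y_j),\qquad
\phi_\xi(w)=4+\frac{H(w)}T-\sum_{j=1}^T\chi_j\Big\langle\xi_j-\frac{u_j}T,\psi(x_j)\Big\rangle.
$$

A client with tag $t$ has loss $\phi_\xi$, where the coordinates of $\xi$ are independent and $\mathbb E\xi_j=\delta tu_j$. This law is rational, so we use exact frequencies. The $\alpha$-weighted mean of $\xi_j$ is $u_j/T$, so the objective equals $4+H/T$. We rescale at the end.

Let $\phi_\xi^{(j)}$ be obtained by setting $g_l=0$ for all $l\ge j$. Its terms of index $j$ add up to

$$
-g_{j-1}\big(1/T+\langle\xi_j,\psi(x_j)\rangle\big),
$$

and the later terms of both sums vanish. So $\phi^{(j)}_\xi$ depends only on $u_{<j}$ and $\xi_{\le j}$. Near a point with $y_{j-1}<1/4$, it does not depend on $\xi_j$. Say that a point *reaches* $j$ if $y_l\ge1/4$ for some $l\ge j$. Near every other point, $\phi_\xi=\phi_\xi^{(j)}$.

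**Each stage is usually slow.** Consider the ideal run, and count the output as one more query in round $K$. Let $\tau_j$ be the first round with a query that reaches $j$, and put $\tau_0=1$. Call stage $j$ *fast* if $\tau_j\le K$ and $\tau_j-\tau_{j-1}<N$. We claim that this has probability at most $1/10$.

Fix $u_{<j}$, and define an auxiliary run that answers all queries with $\phi^{(j)}_\xi$. Let $\tau$ be its first round with a query satisfying $y_{j-1}\ge1/4$, with $\tau=1$ if $j=1$. Stop the run after round $\min(K,\tau+N-1)$. Until it stops, it agrees with the true run up to and including the first query that reaches $j$. If it stops earlier and $\tau_j\le K$, then $\tau_j\ge\tau+N\ge\tau_{j-1}+N$. So a fast stage implies the event $\mathcal H$ that some auxiliary query reaches $j$.

Let $O_k$ consist of the activations and the vectors $\xi_{<j}$ of cohort $k$, and let $\Xi_k$ consist of its vectors $\xi_j$. The auxiliary run is determined by a transcript containing the method's random seed, every $O_k$, and $\Xi_k$ for $k\ge\tau$. In round $\tau$, we disclose $\Xi_\tau$ at the query that defines $\tau$, or at the start if $j=1$.

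Let $P$ be the joint law of $u_{\ge j}$ and this transcript. Let $P_0$ be the law when each disclosed $\Xi_k$ is replaced by independent uniform signs. Under $P_0$ the transcript is independent of $u_{\ge j}$. Hoeffding's inequality and a union bound give

$$
P_0(\mathcal H)\le T(MK+1)e^{-D/32}\le e^{-D/64}.
$$

Now apply the chain rule for relative entropy. For round $\tau$ use the worst-case bound of Lemma 4. For later rounds use its average bound, which applies because the event $\{\tau<k<\tau+N\}$ is determined before round $k$. We obtain

$$
\mathrm{KL}(P\|P_0)\le1+(N-1)\frac{65rD\delta^2}{\theta^2}\le1+\frac{130\,C^2rKD}{\theta^2T^3}\le1+\frac D{1000}.
$$

Since $\mathrm{KL}(P\|P_0)\ge P(\mathcal H)\log(1/P_0(\mathcal H))-\log2$, we have $P(\mathcal H)\le1/10$ for large $K$. This proves the claim.

**Conclusion.** If $\tau_T\le K$, more than $T/2$ stages are fast. By Markov's inequality this has probability at most $1/5$. For large $n$, the output of the real run therefore has $y_T<1/4$ with probability at least $3/4$.

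Finally take $f_i(w)=\frac F4\phi_\xi((w-w_0)/\Lambda)$, where $\Lambda^2=\ell_0F/(4L)$ and $\ell_0$ is the constant of Lemma 3. By that lemma, the losses are non-negative and $L$-smooth, and $f(w_0)\le F$. On the event above,

$$
\|\nabla f(\widehat w)\|^2\ge\frac{LF}{256\,\ell_0T^2}.
$$

Averaging over $u$, the signs $\varsigma_k$ and the identities yields a fixed instance with the stated bound. ∎

### A.4 Proof of Theorem 4

Give client $i$ a sign $z_i$ and the loss $f_i(w)=\frac L2(w-w_0-\Lambda z_i)^2$ on $\mathbb R$, where $\Lambda^2=2F/L$. Then $f(w_0)=F$ and $f'(w)=L(w-w_0-\Lambda m)$, where $m=\sum_i\alpha_iz_i$. We may reveal the sign of every sampled client.

It suffices to find two ideal models with the same law of observations and different values of $m$, depending only on $C$. For large $n$, the real runs are then within total variation $1/2$, and their values of $m$ differ by at least some $\Delta_C>0$. In one of the two models, $\widehat w$ is at distance at least $\Lambda\Delta_C/2$ from the minimizer with probability at least $1/4$. This gives $\mathbb E|f'(\widehat w)|^2\ge LF\Delta_C^2/8$, and averaging fixes an instance.

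**(a)** Choose distinct masses $\pi_1,\dots,\pi_C>1/(2C)$ with sum one. For small $\epsilon\ne0$, the polynomial $\prod_q(x-\pi_q)+\epsilon$ has real roots $\pi'_q>1/(2C)$. The elementary symmetric polynomials $\mathsf e_1,\dots,\mathsf e_{C-1}$ agree at $\pi$ and $\pi'$, while $\mathsf e_C$ does not. In particular, $\pi'$ also sums to one.

In the first model, clients of cluster $q$ with sign $\pm1$ have mass $\frac12(\pi_q\pm\frac1{2C})$. The second model uses $\pi'$. Activations are one-hot labels, permuted uniformly and independently in each round.

The probability of any observation in one round is a symmetric polynomial in the masses, of degree at most $r<C$. It is therefore a polynomial in $\mathsf e_1,\dots,\mathsf e_{C-1}$, and is the same in both models. However,

$$
m=\frac1{2C^2}\sum_q\frac1{\pi_q}=\frac{\mathsf e_{C-1}(\pi)}{2C^2\,\mathsf e_C(\pi)}
$$

differs between them.

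**(b)** Use the clusters, tags and activations of A.3, with $\theta=4$ and all $\varsigma_k$ equal to one fixed sign $\varsigma$. In a cluster with tag $t$, let the signs $z_i$ have mean $\varsigma t/2$. By (9), a client of $\gamma_1\cup\gamma_2$ shows the pair $(\zeta,z)$ with probability

$$
\tfrac14\mathbb E\big[(1+\varsigma\zeta t/2)(1+\varsigma zt/2)\big]=\tfrac14(1+\zeta z/2).
$$

Neither this law nor that of the other clients depends on $\varsigma$, but $m=\varsigma/(2C)$. ∎

### A.5 Lemmas and Proofs

**Lemma 1.** *Under Assumption 4 or 5, fix a round and condition on the past. Let $X_1,\dots,X_n$ be independent square-integrable random vectors, independent of the cohort and the activations. Put $\bar X=\sum_i\alpha_i\mathbb EX_i$ and $\bar x=\sum_i\alpha_i\mathbb E\|X_i\|^2$. Then $Y=\sum_ip_k^iX_i$ satisfies*

$$
\mathbb EY=Z\bar X,\qquad\operatorname{Var}Y\le VZ^2\bar x.
$$

*Here $Z=1$ under Assumption 4, and $Z$ is a fixed positive multiple of $\det G(k,w)$ under Assumption 5.*

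*Proof.* Write $x_i=\mathbb E\|X_i\|^2$. Under Assumption 4, given the counts, $Y$ is the average of $C$ independent sample means. The $q$-th is unbiased for its cluster mean and has variance at most $(m_{k,q}|\gamma_q|)^{-1}\sum_{i\in\gamma_q}x_i$. This gives the claim with (5).

Under Assumption 5, draw activations for all $n$ clients. For $|U|=C$, let $d_U=\det S_U$ and $X_U=C^{-1}\sum_{i\in U}X_i$. Then

$$
Y=\sum_U\mathbf 1\{U\subseteq\mathcal S_k\}\,d_UX_U.
$$

A fixed set of $j$ clients lies in the cohort with probability $\omega_j=\prod_{l<j}\frac{r-l}{n-l}$, where $\omega_j=0$ for $j>r$. This sequence is nonincreasing, and $\omega_{j+l}\le\omega_j\omega_l$. Call a set *spread* if its members lie in distinct clusters.

*Mean.* The minor $d_U$ is linear in each of its $2C$ independent vectors. Hence $\bar d_U=\mathbb Ed_U$ equals $\det G$ if $U$ is spread, and $0$ otherwise. There are $\Pi=\prod_q|\gamma_q|$ spread sets of size $C$, and $\Pi/|\gamma_{q(i)}|$ of them contain $i$. Thus $\mathbb EY=Z\bar X$ with $Z=\omega_C\Pi\det G$.

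*Variance.* The vectors $d_UX_U$ and $d_{U'}X_{U'}$ are independent for disjoint $U,U'$. Therefore

$$
\begin{aligned}
\mathbb E\|Y\|^2={}&\omega_{2C}\Big\|\sum_U\bar d_U\,\mathbb EX_U\Big\|^2\\
&+\sum_{U\cap U'\ne\emptyset}\Big(\omega_{|U\cup U'|}\,\mathbb E[d_Ud_{U'}]\,\mathbb E\langle X_U,X_{U'}\rangle-\omega_{2C}\,\bar d_U\bar d_{U'}\langle\mathbb EX_U,\mathbb EX_{U'}\rangle\Big).
\end{aligned}
$$

The first term is at most $\|\mathbb EY\|^2$.

Fix an overlapping pair, and let $I=U\cap U'$, $j=|I|$, $J=U\setminus I$ and $J'=U'\setminus I$. Given the activations of $I$, the two minors are independent. The conditional mean of $d_U$ is obtained by replacing the activations of $J$ by their centroids, so it vanishes unless $J$ is spread.

Let $G_J$ be the Gram matrix of those centroids and $\lambda=\lambda_{\min}(G)$. The inequality $\det(AB^\top)^2\le\det(AA^\top)\det(BB^\top)$ and Fischer's inequality bound the absolute value of this conditional mean by

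$$
\det G_J\prod_{i\in I}\|a_k^i\|\,\|\tilde a_k^i\|.
$$

For spread $J$ we have $\det G_J\le\lambda^{-j}\det G$, because the Schur complement of $G_J$ in $G$ has eigenvalues at least $\lambda$. Consequently,

$$
|\mathbb E[d_Ud_{U'}]|\le\theta^{2j}(\det G)^2\,\mathbf 1\{J\text{ and }J'\text{ are spread}\}.
$$

The same bound holds for $\bar d_U\bar d_{U'}$, since $\theta\ge1$. Both inner products above are at most $\frac1{2C}(\sum_Ux_i+\sum_{U'}x_i)$ in absolute value. Using symmetry and then dropping disjointness,

$$
\operatorname{Var}Y\le2(\det G)^2\sum_{j=1}^C\omega_{2C-j}\,\theta^{2j}\sum_{I,J,J'}\frac1C\Big(\sum_{i\in I}x_i+\sum_{i\in J}x_i\Big).
$$

Here $I$ ranges over all sets of size $j$, and $J,J'$ range over all spread sets of size $C-j$. We use four estimates.

- There are at most $n^j/j!$ sets $I$.
- There are $\Pi\,\mathsf e_j(|\gamma_1|^{-1},\dots,|\gamma_C|^{-1})\le\Pi(\kappa/n)^j/j!$ sets $J$, and equally many sets $J'$.
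- The average of $C^{-1}\sum_Jx_i$ is at most $\bar x$. The average of $C^{-1}\sum_Ix_i$ is at most $j\bar x$, because $\alpha_i\ge1/(Cn)$.
- $\omega_{2C-j}\le\omega_C\omega_{C-j}\le\omega_C^2\big(n/(r-C+1)\big)^j$.

Substituting them gives the claim with (6). ∎

**Lemma 2.** *Consider blocks of $B$ rounds, conditionally on the past. Define $\bar X$ and $\bar x$ as in Lemma 1, and let $\nu=\rho V/B$.*

*(a) If all $\|X_i\|\le R$, the result $\widehat X$ of one block satisfies*

$$
\|\mathbb E\operatorname{Proj}_{2R}(\widehat X)-\bar X\|\le28\nu R,\qquad\mathbb E\|\operatorname{Proj}_{2R}(\widehat X)-\bar X\|^2\le72\nu R^2.
$$

*(b) If $\|\bar X\|\le R$ and $\widehat X$ belongs to the closest pair among the results of three blocks, then*

$$
\mathbb E\|\operatorname{Proj}_R(\widehat X)-\bar X\|^2\le108\nu\bar x+192\nu^2R^2.
$$

*Proof.* The model is fixed during a block. So the scales $Z_k$ are determined at its start, and $\sum_kZ_k^2/(\sum_kZ_k)^2\le\rho/B$. Let

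$$
u=\frac{\sum_{k,i}p_k^i(X_k^i-\bar X)}{\sum_kZ_k},\qquad z=\frac{\sum_{k,i}p_k^i}{\sum_kZ_k}-1.
$$

Apply Lemma 1 to $X_i-\bar X$ and to the constant $1$. Orthogonality of martingale increments gives $\mathbb Eu=0$, $\mathbb E\|u\|^2\le\nu\bar x$ and $\mathbb Ez^2\le\nu$. When $z\ne-1$, the block returns $\bar X+u/(1+z)$.

(a) The case $R=0$ is trivial. Otherwise let $\Theta=z^2+\|u\|^2/R^2$, so that $\mathbb E\Theta\le2\nu$, and let $e=\operatorname{Proj}_{2R}(\widehat X)-\bar X$.

If $|z|\le1/2$ and $\|u\|\le R/2$, the projection is inactive. Then $\|e-u\|\le2|z|\|u\|\le R\Theta$ and $\|e\|^2\le4R^2\Theta$.

Otherwise $\Theta\ge1/4$. Then $\|e-u\|\le3R+R\sqrt\Theta\le14R\Theta$ and $\|e\|^2\le9R^2\le36R^2\Theta$. Taking expectations proves (a).

(b) Call a block good if $|z|\le1/2$. Given the past, each block is bad with probability at most $4\nu$. So two or more are bad with probability at most $48\nu^2$, and the squared error is then at most $4R^2$.

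Otherwise two good results lie within $2u_*$ of $\bar X$, where $u_*$ is the largest of the three values of $\|u\|$. The closest pair contains one of these two and has diameter at most $4u_*$. The error is therefore at most $6u_*$, and projection does not increase it. Since $\mathbb Eu_*^2\le3\nu\bar x$, (b) follows. ∎

**Lemma 3.** *The functions of A.3 have the following properties.*

*(a) $\phi_\xi\ge0$ and $\phi_\xi(0)\le4$.*

*(b) $\phi_\xi$ is $\ell_0$-smooth for an absolute constant $\ell_0$.*

*(c) If $y_T<1/2$, then $\|\nabla H(w)\|\ge1/8$.*

*Proof.* Consider independent trials $0,\dots,T$ with success probabilities $g_0,\dots,g_T$. Then $\chi_j$ is the probability that the last success is trial $j-1$. Together with $\chi_{T+1}=g_T$, these numbers form a probability vector $\chi$.

(a) We have $H\ge-2T$, and the last sum in $\phi_\xi$ is at most $2$ in absolute value. Also $\phi_\xi(0)=4-1/T$.

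(b) Let $c$ denote absolute constants. For a unit vector $b$, the function $\langle b,\psi(\cdot)\rangle$ has gradient and Hessian of norm at most $c$. So the Hessian of $H$ is block tridiagonal with bounded blocks, and has norm at most $c$.

For the last sum in $\phi_\xi$, let dots denote derivatives along a unit direction $(v_1,\dots,v_T)$. Each inner product in that sum is bounded, as are its first two derivatives. It therefore suffices to bound $\|\dot\chi\|_1$ and $\|\ddot\chi\|_1$.

Since $\Gamma\ge0$, we have $(\Gamma')^2\le2\|\Gamma''\|_\infty\Gamma$. Hence $|\dot g_l|\le c\sqrt{g_l}\,\|v_l\|$ and $|\ddot g_l|\le c\|v_l\|^2$. For $l<m$ put

$$
P_l=\prod_{k>l}(1-g_k),\qquad P_{lm}=\prod_{k>l,\ k\ne m}(1-g_k).
$$

The vector $\chi$ is affine in each $g_l$, and trial $l$ matters only if all later trials fail. Thus $\|\partial_{g_l}\chi\|_1\le2P_l$ and $\|\partial_{g_l}\partial_{g_m}\chi\|_1\le2P_{lm}$. Moreover, $\sum_lg_lP_l\le1$ and $\sum_{l<m}g_lg_mP_{lm}\le1$, because the summands are probabilities of disjoint events. Cauchy–Schwarz gives

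$$
\|\dot\chi\|_1\le c\sum_l\sqrt{g_l}\,P_l\|v_l\|\le c,
$$

$$
\|\ddot\chi\|_1\le c\sum_l\|v_l\|^2+c\sum_{l<m}\sqrt{g_lg_m}\,P_{lm}\|v_l\|\|v_m\|\le c.
$$

(c) Let $j$ be the first index with $y=y_j<1/2$, so that $g_{j-1}=1$. Write $\psi=\psi(x_j)$, $R=\sqrt{1+\|x_j\|^2}$ and $b=R/2\ge1/2$. Since $\nabla_{x_j}y_j=(u_j-y\psi)/R$ and $\Gamma'\ge0$,

$$
\nabla_{x_j}H=b\psi-a(u_j-y\psi)\qquad\text{for some }a\ge1/R.
$$

Its inner product with $u_j$ is $by-a(1-y^2)$. This is at most $-b/4$ if $y<-1/2$, or if $|y|\le1/2$ and $a\ge b$.

In the remaining case $|y|\le1/2$ and $a<b$, so $R^2>2$ and $\|\psi\|^2>1/2$. The inner product with $\psi$ is then

$$
b\|\psi\|^2-ay(1-\|\psi\|^2)\ge b/4.
$$

In all cases $\|\nabla H\|\ge b/4\ge1/8$. ∎

**Lemma 4.** *In the ideal run of A.3, fix $u_1,\dots,u_T$ and $j$, and consider one round with data $O$ and $\Xi$. Let $\mathcal K(O)$ be the relative entropy of the conditional law of $\Xi$ given $O$ with respect to the uniform law. For all sufficiently large $K$,*

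$$
\mathcal K(O)\le1,\qquad\mathbb E\,\mathcal K(O)\le65\,rD\delta^2/\theta^2.
$$

*Proof.* Let $\mathcal A$ denote all activations of the round. We first show that

$$
|\mathbb E[t_i\mid\mathcal A]|\le8/\theta.\tag{11}
$$

This is trivial for $\theta<4$. For $\theta\ge4$, the activations reveal which clients lie outside $\gamma_1\cup\gamma_2$, and these have tag zero. For any other client, (9) shows that its two signs in (10) have probability $\frac14(1+2\zeta\tilde\zeta/\theta)$ given $\varsigma$. So $\varsigma$ is independent of $\mathcal A$. Again by (9),

$$
\mathbb E[t_i\mid\mathcal A,\varsigma]=\frac{2\varsigma(\zeta+\tilde\zeta)/\sqrt\theta+2\zeta\tilde\zeta/\theta}{1+2\zeta\tilde\zeta/\theta}.
$$

Averaging over $\varsigma$ removes the first term of the numerator. What remains is at most $2/(\theta-2)$ in absolute value, which proves (11).

Put $\beta=4rD\delta^2$. Then $T\beta\to0$ as $K\to\infty$, and we may assume $\beta\le1/2$. Let $\varphi=\mathbb E[t_i\mid O]$, so that $\mathbb E\varphi^2=\mathbb E[2t_i\varphi-\varphi^2]$.

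Replace the cohort's vectors $\xi_{<j}$ by independent uniform signs. Given the tags, each of the at most $rTD$ signs has relative entropy at most $4\delta^2$ from uniform. By Pinsker's inequality, the joint law changes by at most $\sqrt{T\beta}$ in total variation. Under the new law, the conditional mean of $t_i$ given $O$ is $\mathbb E[t_i\mid\mathcal A]$. So (11) bounds the new mean of $2t_i\varphi-\varphi^2$ by $64/\theta^2$. This function takes values in $[-12,4]$, and therefore

$$
\mathbb E\big(\mathbb E[t_i\mid O]\big)^2\le64/\theta^2+16\sqrt{T\beta}.\tag{12}
$$

Given the tag vector $\mathbf t$, the coordinates of $\Xi$ are independent of each other and of $O$. Let $\mathbf t,\mathbf t'$ be independent draws from the posterior given $O$. Relative entropy is at most the chi-squared divergence, so

$$
\mathcal K(O)\le\mathbb E_{\mathbf t,\mathbf t'}\prod_{i=1}^r(1+\delta^2t_it_i')^D-1\le\mathbb E_{\mathbf t,\mathbf t'}\,e^{D\delta^2\langle\mathbf t,\mathbf t'\rangle}-1\le D\delta^2\|\mathbb E[\mathbf t\mid O]\|^2+\beta^2.
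$$

The last step uses $e^x\le1+x+x^2$ for $|x|\le\beta$. The right side is at most $\beta+\beta^2\le1$. By (12), its expectation is at most

$$
rD\delta^2\big(64/\theta^2+16\sqrt{T\beta}+4\beta\big),
$$

which is at most $65\,rD\delta^2/\theta^2$ for large $K$. ∎
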